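# Biclique Bounds for Periodic Switching with Nearly Commuting Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A periodically switched linear system with a contractive average tolerates long periods if its modes nearly commute. We study how long a period can be certified from the mode norms, the pairwise commutator norms and the averaged decay rate. We determine the worst-case relative mismatch between the switched and averaged propagators up to a factor depending only on the number of modes, for every weighted commutator graph and every order, as long as the bound is small. Its growth is governed by the bicliques of the graph. When the nonzero commutator bounds have relative size $\varepsilon\to0$, this certifies periods up to $\log(1/\varepsilon)/b-O(1)$, where $b$ is the largest total norm of a biclique. The existing certificate has at least the total norm of all modes in place of $b$. If the order may change between periods and a heaviest biclique splits into halves of equal weight, the constant $1/b$ is optimal in the limit of small decay rate. For a fixed order, we find the exact constant on complete graphs whenever an explicit cycle mean is positive, and give ring systems on which $1/b$ is nearly attained.

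## I. Introduction

Consider the switched linear system
$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n,$$
in which each of $m\ge2$ modes is visited once per period $\tau$, mode $j$ for a time $\alpha_j\tau>0$. Put $B_j=\alpha_jA_j$ and $S=\sum_jB_j$. For the order $1,\dots,m$, the monodromy matrix is $\Phi=e^{\tau B_m}\cdots e^{\tau B_1}$. Suppose that, in the metric of some $P\succ0$, we know only that
$$\|B_j\|_P\le M_j,\qquad \|[B_i,B_k]\|_P\le K_{ik},\tag{1}$$
$$S^\top P+PS\preceq-2\eta P.\tag{2}$$
With $M=\sum_jM_j$ and $g(z)=(e^{2z}-1-2z)/(4z^2)$, Mallik and Chopra [1] deduce stability whenever
$$e^{-\eta\tau}+\tau^2e^{\tau M}\sum_{i<k}g(\tau M_k)K_{ik}<1.\tag{3}$$
They interpret the $K_{ik}$ as the edge weights of a *commutator graph*, and list sharper bounds and more general orders as future work. In (3), sparsity shortens the sum but leaves $e^{\tau M}$ unchanged. For small commutators, it is this exponential that limits the certified period. We show that the correct exponent is itself a parameter of the graph.

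Period bounds from exponential splitting go back to Porfiri, Roberson and Stilwell [2], whose growth factors use matrix measures. Childs et al. [3] bound additive and multiplicative splitting errors by nested commutators. For general matrices, their bounds also contain an exponential of the total norm. Sharper, order-dependent bounds are available for the unitary dynamics of geometrically local Hamiltonians [4]. Small-commutator stability criteria have been given for arbitrary switching [5], for evolution equations [6], and for periodic systems whose generator nearly commutes with its integral [7]. Section III-B uses the comparison with the exponential of the integrated generator that underlies the last approach.

We use two further ideas from elsewhere. Poroshenko and Timoshenko [8, Thm. 4.7] showed that, in a partially commutative metabelian Lie algebra, a bracket is annihilated by the product of the interior generators of any commuting path joining its two entries; see also [9]. Lemma 1 is a quantitative version for arbitrary matrices. Our unstable positive systems use the circuit mechanism of dispersal-induced growth [10], [11], where couplings exponentially small in the period are known to cause growth. To our knowledge, the following results are new.

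- We give an explicit function $\Lambda(\tau)$ of the data (1) such that the worst-case relative splitting error lies between $30^{-m}\Lambda$ and $10(m-1)^2\Lambda$ whenever $24(m-1)^2\Lambda\le1$. The upper bound is dimension-free, and the lower bound uses $2\times2$ matrices (Theorems 3 and 4).
- As the commutators tend to zero, the resulting certificate improves the period in (3) by an asymptotic factor of at least $M/b$. For equal norms and maximum degree $\Delta$, this is at least $m/(2\Delta)$. For variable orders, the certificate is optimal as $\eta\to0$ if a heaviest biclique splits evenly (Theorem 6).
- For complete graphs and a fixed order, we express the optimal constant through a maximum cycle mean, provided that this mean is positive (Theorem 8). With equal norms, even $m$ and $\eta\to0$, the asymptotic improvement available over (3) is exactly a factor $2+4/m$.

## II. Biclique Splitting Bound

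A change of coordinates gives $P=\mathbb I$, so all norms below are Euclidean. We take $M_j>0$ and, without loss of generality, $K_{ik}\le2M_iM_k$. Define
$$\varepsilon_{ik}:=\frac{K_{ik}}{4M_iM_k}\le\frac12,\qquad r_j:=\tau M_j .$$
For a vector $y$ and a set $D$ of modes, write $y(D)=\sum_{j\in D}y_j$. For $|D|\ge2$, let
$$\varepsilon_D:=\max_{D=I\sqcup J}\ \min_{i\in I,\,k\in J}\varepsilon_{ik},$$
where $I$ and $J$ are nonempty. Set
$$\Lambda(\tau):=\sum_{|D|\ge2}\varepsilon_D\prod_{j\in D}(e^{\tau M_j}-1),\qquad \Theta(\tau):=8(m-1)^2\Lambda(\tau).$$
For the monodromy matrix $\Phi$ of any order, the *relative splitting error* is
$$\mathcal E:=e^{-\tau S/2}\,\Phi\,e^{-\tau S/2}-\mathbb I .$$
It is a symmetric form of the multiplicative error of [3].

### A. Nested commutators

Let $Z_j=B_j/(2M_j)$ and $a_j=[Z_j,\cdot\,]$. Each $a_j$ is a derivation of norm at most one, and $\|[Z_i,Z_k]\|\le\varepsilon_{ik}$. We use multi-index notation, with unit vectors $\mathbf e_j$ and ordered products $a^\nu=a_m^{\nu_m}\cdots a_1^{\nu_1}$. For distinct $i,k\in\operatorname{supp}\nu$, define
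$$u_{ik}(\nu):=a^{\nu-\mathbf e_i-\mathbf e_k}[Z_i,Z_k],\qquad c(\nu):=\max_{i\ne k}\|u_{ik}(\nu)\|\le\tfrac12 .$$
Put $c(\nu)=0$ if $|\operatorname{supp}\nu|<2$.

Suppose $\mu\ne0$, and let $l$ be the smallest index in its support. Then $a^\mu Z_j$ vanishes if $l=j$, and equals $u_{lj}(\mu+\mathbf e_j)$ otherwise. Hence
$$\|a^\mu Z_j\|\le c(\mu+\mathbf e_j),\qquad\mu\ne0.\tag{4}$$
Finally, define
$$(c*c)(\nu):=\sum_{\mu\le\nu}\binom\nu\mu c(\mu)c(\nu-\mu),\qquad F(\tau):=\sum_\nu c(\nu)\frac{r^\nu}{\nu!}.$$

**Lemma 1 (Path inequality).** *If $D=\operatorname{supp}\nu$ has at least two elements, then*
$$c(\nu)\le(m-1)\varepsilon_D+6(m-2)(c*c)(\nu).$$

*Proof.* Take distinct $i,j,k\in D$ and put $q=\nu-\mathbf e_i-\mathbf e_j-\mathbf e_k$. The Leibniz rule gives
$$a^q[Z_j,[Z_i,Z_k]]=\sum_{\mu\le q}\binom q\mu\big[a^\mu Z_j,\ a^{q-\mu}[Z_i,Z_k]\big].$$
Write $q=q'+q''$, with $q'$ supported on the indices greater than $j$ and $q''$ on the others. By the Leibniz rule again, the terms with $\mu\le q'$ sum to
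$$a^{q'}a_j\,a^{q''}[Z_i,Z_k]=u_{ik}(\nu).$$
Every other term has $\mu\ne0$. By (4), its norm is at most
$$2\binom q\mu c(\mu+\mathbf e_j)\,c(\nu-\mu-\mathbf e_j).$$
Since $\binom q\mu\le\binom{\nu}{\mu+\mathbf e_j}$, we obtain
$$\big\|a^q[Z_j,[Z_i,Z_k]]-u_{ik}(\nu)\big\|\le2(c*c)(\nu).\tag{5}$$

Now apply $a^q$ to the Jacobi identity
$$[Z_j,[Z_i,Z_k]]=[Z_k,[Z_i,Z_j]]+[Z_i,[Z_j,Z_k]]$$
and use (5) on all three terms. This gives an approximate triangle inequality:
$$\|u_{ik}(\nu)\|\le\|u_{ij}(\nu)\|+\|u_{jk}(\nu)\|+6(c*c)(\nu).\tag{6}$$

Every cut of $D$ is crossed by a pair with $\varepsilon_{ik}\le\varepsilon_D$. These pairs therefore form a connected graph on $D$, and each satisfies $\|u_{ik}(\nu)\|\le\varepsilon_D$. Any two elements of $D$ are joined by a simple path of at most $m-1$ such pairs. At most $m-2$ applications of (6) along the path give the claim. ∎

**Lemma 2 (Relative error).** *For every order, $\|\mathcal E\|\le e^{4(m-1)F(\tau)}-1$.*

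*Proof.* Let $w(t)$ be the following loop in $\mathbb R^m$. It goes straight from $0$ to $-r$, raises each coordinate from $-r_j$ to $r_j$ in the switching order, and returns straight from $r$ to $0$. The solution of
$$\dot U=\sum_k\dot w_kZ_k\,U,\qquad U(0)=\mathbb I,$$
ends at $\mathbb I+\mathcal E$.

We compare $U$ with an ordered product of exponentials, as in [12]. Put $W=e^{-w_mZ_m}\cdots e^{-w_1Z_1}$ and $V=WU$. Then $V$ has the same initial and final values as $U$, and
$$WZ_kW^{-1}=\sum_\mu\frac{(-w)^\mu}{\mu!}a^\mu Z_k,\qquad
\dot WW^{-1}=-\sum_k\dot w_k\sum_{\mu_1=\dots=\mu_k=0}\frac{(-w)^\mu}{\mu!}a^\mu Z_k .$$
Terms with $\min\operatorname{supp}\mu=k$ vanish. Hence $\dot V=\Omega V$, where
$$\Omega=\sum_k\dot w_k\sum_{\mu\neq0:\ \min\operatorname{supp}\mu<k}\frac{(-w)^\mu}{\mu!}a^\mu Z_k .$$

Along the loop $|w_j|\le r_j$ for all $j$, and $|w_k|$ traverses $[0,r_k]$ four times. Therefore
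$$\int|\dot w_k|\frac{|w^\mu|}{\mu!}\,dt\le4\,\frac{r^{\mu+\mathbf e_k}}{(\mu+\mathbf e_k)!}.$$
A given $\nu=\mu+\mathbf e_k$ arises from at most $m-1$ values of $k$. By (4), $\int\|\Omega\|\,dt\le4(m-1)F(\tau)$. Grönwall's inequality now gives the bound. ∎

### B. One-period contraction

**Theorem 3 (Biclique certificate).** *Assume (1) and $\Theta(\tau)\le1/3$. Then, for every order,*
$$\|\mathcal E\|\le e^{\Theta(\tau)}-1\le10(m-1)^2\Lambda(\tau).$$
*If also (2) holds and $\Theta(\tau)<\eta\tau$, then the system is exponentially stable for every period in $(0,\tau]$, even if the order changes from one period to the next.*

*Proof.* If $\Lambda(\tau)=0$, the modes commute and $\mathcal E=0$. Otherwise put $A=(m-1)\Lambda(\tau)>0$. We have
$$\sum_{\operatorname{supp}\nu=D}\frac{r^\nu}{\nu!}=\prod_{j\in D}(e^{r_j}-1),\qquad\sum_\nu(c*c)(\nu)\frac{r^\nu}{\nu!}=F(\tau)^2 .$$
Summing Lemma 1 at any period $s\le\tau$ thus gives
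$$F(s)\le A+6(m-2)F(s)^2 .$$
The hypothesis implies $24(m-2)A<1$, so $F(s)=2A$ is impossible. Since $F$ is continuous and $F(0)=0$, we conclude that $F(\tau)<2A$. Lemma 2 gives the first inequality. The second follows from $e^z-1\le5z/4$ on $[0,1/3]$.

Under (2), $\|e^{\tau S/2}\|\le e^{-\eta\tau/2}$. Hence, for every order,
$$\|\Phi\|=\|e^{\tau S/2}(\mathbb I+\mathcal E)e^{\tau S/2}\|\le e^{\Theta(\tau)-\eta\tau}<1 .$$
Growth within a period is at most $e^{\tau M}$, so exponential stability follows. Finally, $\Theta(s)/s$ is a power series with nonnegative coefficients, so both hypotheses persist for $0<s\le\tau$. ∎

### C. Matching lower bound

**Theorem 4 (Optimality of $\Lambda$).** *Fix any data $M_j,K_{ik}$, any order, and any $\tau>0$ with $\Lambda(\tau)\le1$. There are real $2\times2$ matrices satisfying (1) for which $\|\mathcal E\|\ge30^{-m}\Lambda(\tau)$.*

*Proof.* Label the modes in the given order, and assume $\Lambda>0$. Choose the set $D$ with the largest term in $\Lambda$; that term is at least $2^{-m}\Lambda$. Let $D=I\sqcup J$ attain $\lambda:=\varepsilon_D$, with $r(I)\le r(J)$. The two-element terms of $\Lambda$ give
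$$\lambda\,r(I)^2\le\sum_{i\in I,\,k\in J}\varepsilon_{ik}r_ir_k\le1 .$$
Since $\lambda\le1/2$, it follows that $\lambda\,r(I)\le1$.

Put $r'_j=r_j/(1+2\lambda)$ on $I$ and $r'_j=r_j$ on $J$. For $\theta\in[0,1]$ and $z\ge0$, concavity of $1-e^{-z}$ gives $e^{\theta z}-1\ge\theta e^{-(1-\theta)z}(e^z-1)$. So replacing $r$ by $r'$ multiplies $\prod_D(e^{r_j}-1)$ by at least $2^{-m}e^{-2}$.

Next delete from each side all indices with $r'_j<2$, keeping one if the side would become empty. At most $m-2$ factors are lost, each smaller than $e^2$. We keep the names $I,J,D$ for the reduced sets. Then
$$\lambda\prod_{j\in D}(e^{r'_j}-1)\ge e^2(4e^2)^{-m}\Lambda\ge2\cdot30^{-m}\Lambda.\tag{7}$$

Let $H=\operatorname{diag}(-\frac12,\frac12)$ and $E=\begin{pmatrix}0&1\\0&0\end{pmatrix}$. Take $y_j=\pm r'_j$ on $D$, with signs chosen below, and $y_j=0$ elsewhere. Define
$$\tau B_j=2y_j(H+\lambda E)\quad(j\in I),\qquad\tau B_j=2y_jH\quad(j\notin I).$$
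Then $\|B_j\|\le M_j$. Only pairs $i\in I$, $k\in J$ fail to commute, and for them $\|[B_i,B_k]\|\le4\lambda M_iM_k\le K_{ik}$. Thus (1) holds.

Use the loop of Lemma 2 with $y$ in place of $r$, and put $s=w(D)$ and $v=w(I)$. The propagator solves $\dot U=(\dot sH+\lambda\dot vE)U$. Since $e^{-sH}Ee^{sH}=e^sE$ and $E^2=0$, we get $\mathcal E=\lambda\xi E$, where
$$\xi=\oint e^s\,dv=\sum_{j\in I}(e^{s_j}-e^{s_{j-1}})-2y(I)\frac{\sinh y(D)}{y(D)}.\tag{8}$$
Here $s_j=\sum_{l\le j}y_l-\sum_{l>j}y_l$, and the last quotient is $1$ at zero. Because $\oint e^sds=0$, exchanging $I$ and $J$ in (8) changes only the sign of $\xi$. By (7), it suffices to choose the signs so that
$$|\xi|\ge\tfrac12\prod_{j\in D}(e^{r'_j}-1).\tag{9}$$
Put $X=r'(D)$. There are three cases.

*Case 1: $D=\{i,k\}$ with $i<k$.* Take $y_i>0>y_k$. The loop bounds a triangle containing $[0,r'_i]\times[0,r'_k]$. By Green's theorem, $|\xi|$ is the integral of $e^{w_i+w_k}$ over the triangle, which gives (9).

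*Case 2: $|D|\ge3$ and some $r'_i<2$.* Then $i$ is alone on its side, say $I=\{i\}$, and $r'(J)\ge4$. Take the signs positive up to and including $i$, and negative afterwards. Then $s_i=X$. Using $z\le(z+\frac12)(1-e^{-2z})$, we find
$$\xi\ge e^X(1-e^{-2r'_i})-\frac{r'_ie^X}{X}\ge e^X(1-e^{-2r'_i})\Big(1-\frac{r'_i+1/2}{r'_i+4}\Big).$$
The last factor exceeds $1/2$, which gives (9).

*Case 3: all $r'_j\ge2$ on $D$.* Choose consecutive elements $i<k$ of $D$ on opposite sides, say $i\in I$ and $k\in J$. Choose the signs as in Case 2. In (8), the terms with $j<i$ are positive, and the term $j=i$ is at least $e^X-e^{X-4}$. The terms with $j>k$ have total modulus at most $e^{s_k}\le e^{X-4}$.

Moreover $|y(D)|\le X-4$, and $\sinh z/z\le e^z/(1+z)$ for $z\ge0$. So the last term of (8) has modulus at most $2Xe^{X-4}/(X-3)\le8e^{X-4}$. Hence $\xi\ge(1-10e^{-4})e^X>e^X/2$, which gives (9). ∎

**Remark 5 (Use of the certificate).** In the range $\Theta\le1/3$, the choice of order changes the worst-case relative error by at most a factor depending on $m$. Theorem 3 can be applied at each duty vector in its own metric $P(\alpha)$, as in [1]. Its advantage is at long periods. As $\tau\to0$, $\Theta$ exceeds the error term of (3) by the factor $4(m-1)^2$, so the two tests should be used together.

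## III. Optimal Switching Periods

Fix a graph $G$ on the modes with at least one edge, the weights $M_j$, and a rate $\eta\in(0,M)$. Let $\varepsilon_{ik}=\varepsilon$ on the edges of $G$ and $\varepsilon_{ik}=0$ elsewhere. Call a system of any dimension *admissible* if it satisfies (1) and (2).

For an order $\pi$, let $T_\pi$ be the supremum of all $T$ such that every admissible system is exponentially stable for every period $\tau<T$. No certificate using only these data can cover a longer interval of periods starting at zero. Define $T_{\rm var}$ in the same way, with the order allowed to change between periods.

Put $L=\log(1/\varepsilon)$. Asymptotic notation refers to $\varepsilon\to0$ with $G$, $M_j$ and $\eta$ fixed. The threshold given by (3) is
$$\tau^*=\frac{L}{M+2M_*}+O(1),\tag{10}$$
where $M_*$ is the largest $M_k$ among modes with an earlier neighbor in $G$.

### A. Arbitrary commutator graphs

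A *biclique* is a set $D=I\sqcup J$, with $I,J$ nonempty, such that every $i\in I$ is adjacent to every $k\in J$. Edges within a side are allowed. Let
$$b:=\max\{M(D):D\text{ is a biclique}\}.$$

**Theorem 6 (Period bounds).**

*(a) For every order, $T_\pi\ge T_{\rm var}\ge L/b-O(1)$.*

*(b) Suppose a biclique $D=I\sqcup J$ has a partition $D_+\sqcup D_-$ with $M(D_\pm)\ge\beta>\eta$. Then, for small $\varepsilon$,*
$$T_{\rm var}\le\frac{L+1}{2(\beta-\eta)}.$$

*(c) If in addition $|I|,|J|\ge2$, then some order $\pi$ satisfies $T_\pi\le(L+1)/(\beta-\eta)$ for small $\varepsilon$.*

*Proof.* (a) Here $\varepsilon_D=\varepsilon$ on bicliques and $\varepsilon_D=0$ otherwise. Hence $\Theta(\tau)\le8m^22^m\varepsilon e^{b\tau}$. The right side equals $1/3$ at
$$\tau_1=\frac{L-\log(24m^22^m)}{b}.$$
For small $\varepsilon$ we have $\eta\tau_1>1/3$, and Theorem 3 applies.

(b) Choose $y$ supported on $D$, with $0<\pm y_j\le M_j$ on $D_\pm$ and $y(D_\pm)=\pm\beta$. Let $\Sigma=\operatorname{diag}(1,-1)$, and let $Q$ be the rotation by the angle $\varepsilon$. Put $\Sigma_j=Q\Sigma Q^\top$ for $j\in I$ and $\Sigma_j=\Sigma$ otherwise. Define
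$$B_j=(1-\theta)y_j\Sigma_j-\theta M_j\mathbb I,\qquad\theta=\eta/M+2\varepsilon<1 .$$
Since $\|[Q\Sigma Q^\top,\Sigma]\|\le4\varepsilon$, condition (1) holds. Since $y(D)=0$ and $\|Q\Sigma Q^\top-\Sigma\|\le2\varepsilon$, we have $S\preceq(2\varepsilon-\theta)M\,\mathbb I=-\eta\mathbb I$. The system is therefore admissible.

The complete bipartite graph on $I,J$ is connected, so one of its edges joins $D_+$ to $D_-$. Visit $D_+$ first and $D_-$ second, with the endpoints of this edge consecutive. The remaining modes are scalar and may be placed last.

Up to rotations at its two ends, $\Phi$ is $e^{-\theta M\tau}$ times a product of the diagonal factors $e^{(1-\theta)\tau y_j\Sigma}$, with $Q^{\pm1}$ inserted at each passage between $I$ and $J$. Expand the $(2,1)$ entry of this product as a finite sum over coordinate paths. Each change of coordinate contributes a factor $\pm\sin\varepsilon$.

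One path uses coordinate $1$ on $D_+$ and coordinate $2$ on $D_-$. Including the scalar factor, its modulus is $(1+o(1))\varepsilon e^{\omega\tau}$, where
$$\omega=2\beta(1-\theta)-\theta M\ge2(\beta-\eta)-4\varepsilon M .$$
Here we used $2\beta\le M$. Every other path also changes coordinate, and it spends some mode in the contracting coordinate. It is therefore smaller by a factor exponentially small in $\tau$.

At $\tau=(L+1)/(2\beta-2\eta)$, this gives $\|\Phi\|\ge e-o(1)>1$. The modes are symmetric, so the reversed order has monodromy matrix $\Phi^\top$. Alternating the two orders is unstable, because $\rho(\Phi^\top\Phi)=\|\Phi\|^2>1$.

(c) The complete bipartite graph is now 2-connected. If $|D_\pm|\ge2$, Menger's theorem gives two disjoint edges of it between $D_+$ and $D_-$. If one part is a singleton, that vertex has two neighbors in the other part. In either case, we can order the modes so that both cyclic passages between $D_+$ and $D_-$ are passages between $I$ and $J$.

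Use the same matrices, and expand $\operatorname{tr}\Phi$ over closed coordinate paths. The two constant paths contribute at most $2e^{-\theta M\tau}$. All others change coordinate at least twice. As in (b), the path using coordinate $1$ on $D_+$ and $2$ on $D_-$ dominates them, now with modulus $(1+o(1))\varepsilon^2e^{\omega\tau}$. At $\tau=(L+1)/(\beta-\eta)$ we get $|\operatorname{tr}\Phi|\ge e^2-o(1)>2$. Hence $\rho(\Phi)>1$. ∎

**Remark 7 (The parameter $b$).** A set is a biclique exactly when it induces a disconnected subgraph of the complement of $G$. Thus $M-b$ is the weighted vertex connectivity of the graph of commuting pairs, and maximum-flow algorithms compute it in polynomial time. For equal weights and maximum degree $\Delta$,
$$(\Delta+1)M/m\le b\le2\Delta M/m .$$
A greedy partition of a heaviest biclique achieves $2\beta\ge b-\max_jM_j$. If a heaviest biclique splits into halves of equal weight and $2\eta<b$, then
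$$\frac Lb-O(1)\le T_{\rm var}\le\frac{L+1}{b-2\eta}.$$
The two leading constants coincide as $\eta\to0$.

### B. Complete commutator graphs

Let $G$ be complete, and label the modes in the order $\pi$. For $i,k\in\mathbb Z_m$, let $(i,k]=\{i+1,\dots,k\}$ be the cyclic arc, taken empty if $i=k$. Define
$$\ell_{ik}:=\min\big\{M((i,k]),\ M-M((i,k])-\eta\big\}.$$
Let $\gamma$ be the largest mean of $\ell$ along a closed walk in the complete directed graph on $\mathbb Z_m$, with loops. If $\eta<\min_jM_j$, the walk $0,1,0$ shows that $\gamma>0$.

**Theorem 8 (Exact fixed-order constant).** *If $G$ is complete and $\gamma>0$, then $T_\pi=(1+o(1))L/\gamma$.*

*Proof.* Define
$$\mathcal P=\Big\{p\in\mathbb R^m:|p_j|\le M_j,\ \sum_jp_j\le-\eta\Big\},\qquad h(z)=\max_{p\in\mathcal P}\langle p,z\rangle .$$
Then $h(\mathbf 1)=-\eta$ and $h(\mathbf 1_{(i,k]})=\ell_{ik}$. For an admissible system and a unit vector $v$, the vector $(v^\top B_jv)_j$ lies in $\mathcal P$. The matrix-measure estimate therefore gives
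$$\Big\|\exp\sum_jz_jB_j\Big\|\le e^{h(z)}.\tag{11}$$

*Stability.* Fix $\delta\in(0,\eta]$ and an integer $N$ with $\delta(N-1)>\gamma$. Constants $C$ below depend only on $N$ and the $M_j$. Rescale time so that mode $j$ acts for unit time with generator $\tau B_j$. Let $U(t,s)$ be the propagator, and let $z_j(t)$ be the time spent in mode $j$ up to time $t$. Put
$$Y(t,s)=\tau\sum_j(z_j(t)-z_j(s))B_j .$$
Writing $\dot Y=\partial_tY$, the derivative formula for the exponential gives
$$R(t,s):=\partial_te^{Y}-\dot Ye^{Y}=\int_0^1(1-\theta)\,e^{\theta Y}[Y,\dot Y]e^{(1-\theta)Y}d\theta .$$
By (11), $\|R(t,s)\|\le C\varepsilon\tau^2e^{\tau h(z(t)-z(s))}$ for $0\le s\le t\le Nm$. Variation of constants gives
$$U(t,s)=e^{Y(t,s)}-\int_s^tU(t,t')R(t',s)\,dt' .$$
Iterating this Volterra equation, we obtain
$$\|\Phi^N\|\le\sum_{k\ge0}\frac{(C\varepsilon\tau^2)^k}{k!}e^{\tau H_k},\qquad H_k=\max\sum_{j=0}^kh\big(z(t_{j+1})-z(t_j)\big).\tag{12}$$
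The maximum is over $0=t_0\le\dots\le t_{k+1}=Nm$.

Confine each $t_j$ to a unit interval with integer endpoints. The sum defining $H_k$ is then convex on a polytope with integer vertices. Hence the maximum is attained at integer times.

At integer times, each increment of $z$ is the indicator of an arc plus $q_j\mathbf 1$, with $q_j\ge0$. The $k+1$ arcs form a closed walk, and each has fewer than $m$ elements, so $\sum_jq_j\ge N-k-1$. Since $h$ is sublinear,
$$H_k\le(k+1)\gamma-\eta\sum_jq_j\le(k+1)\gamma-\delta(N-k-1).$$
For $\tau\le L/(\gamma+2\delta)$, substitution in (12) gives
$$\|\Phi^N\|\le\exp\Big(C\tau^2e^{-\delta\tau}-\tau\big(\delta(N-1)-\gamma\big)\Big).$$
This is less than one for $\tau\ge\tau_0$, where $\tau_0$ is independent of $\varepsilon$. For small $\varepsilon$, Theorem 6(a) covers $\tau\le\tau_0$. As $\delta$ is arbitrary, $\liminf T_\pi/L\ge1/\gamma$.

*Instability.* Every closed walk decomposes into simple cycles, and loops have weight zero. So $\gamma$ is attained on a simple cycle $i_1,\dots,i_n,i_{n+1}=i_1$ with $2\le n\le m$. Let $p^l\in\mathcal P$ attain $h$ on the arc $(i_l,i_{l+1}]$. Let $\Pi$ be the $n\times n$ cyclic shift from coordinate $l$ to $l+1$, and put $\theta=(1-\eta/M)/2$. Define
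$$B_j=(1-\varepsilon)\operatorname{diag}(p^1_j,\dots,p^n_j)+\varepsilon M_j\big(\theta\Pi-(1-\theta)\mathbb I\big).$$
Then $\|B_j\|\le M_j$ and $\|[B_i,B_k]\|\le4\varepsilon M_iM_k$. For unit $v$,
$$v^\top Sv\le-(1-\varepsilon)\eta+\varepsilon M(2\theta-1)=-\eta,$$
so the system is admissible.

The off-diagonal entries are nonnegative, so all propagators are entrywise nonnegative. For $\tau\ge1$ and a constant $c_0>0$ independent of $\varepsilon$ and $\tau$,
$$(e^{\tau B_j})_{ll}\ge e^{\tau(p^l_j-2\varepsilon M_j)},\qquad(e^{\tau B_j})_{l+1,l}\ge c_0\,\varepsilon\,e^{\tau(p^l_j-2\varepsilon M_j)}.$$
The second bound follows by writing $e^{\tau B_j}=e^{B_j}e^{(\tau-1)B_j}$.

Follow coordinate $l$ along the $l$th arc, and move to $l+1$ during its last mode. The propagator around the whole cycle thus has a diagonal entry of at least
$$\big(c_0\,\varepsilon\,e^{\tau(\gamma-2\varepsilon M)}\big)^n .$$
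This propagator is nonnegative and similar to a positive power of $\Phi$. Hence $\rho(\Phi)>1$ at some $\tau=L/\gamma+O(1)$. ∎

**Remark 9 (Complete graphs and stars).** For equal weights, walks of constant step show that
$$\gamma=\max_{0\le j<m}\min\{jM/m,\ M-jM/m-\eta\}.$$
For even $m$, this tends to $M/2$ as $\eta\to0$. By (10), the limiting ratio $T_\pi/\tau^*$ then tends to $2+4/m$.

The condition $|I|,|J|\ge2$ in Theorem 6(c) cannot be dropped. If $G$ is a star, its leaves commute and merge into one mode in any fixed cyclic order. For equal weights and small $\eta$, Theorem 8 with two modes gives $T_\pi\ge(1-o(1))mL/M$, although $b=M$.

## IV. Numerical Example

### A. Ring family

Fix integers $k\ge1$, $n\ge5$ and $0\le d\le nk-2k-1$. Take $m=nk+d$ modes with equal duties, in the order $1,\dots,m$. Let $E_{il}$ denote the $n\times n$ matrix units, with indices modulo $n$. For $l=1,\dots,n$, set
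$$(1+\varepsilon)A_j=\begin{cases}2E_{ll}-\mathbb I,&(l-1)k<j<lk,\\2E_{ll}-\mathbb I+\varepsilon E_{l+1,l},&j=lk,\\\mathbb I,&j>nk.\end{cases}$$
Let $G$ join two of the first $nk$ modes when their distance modulo $nk$ is at most $k$. All other pairs commute, and every commutator $[A_i,A_j]$ has norm at most $2\varepsilon+\varepsilon^2$. So (1) holds with $M_j=1/m$. Also
$$(1+\varepsilon)\,mS=(2k-nk+d)\mathbb I+\varepsilon\Pi,$$
so (2) holds for any fixed $0<\eta<(nk-2k-d)/m$ and small $\varepsilon$.

A biclique lies in the union of the neighborhoods of two adjacent vertices, hence in an arc of at most $3k+1$ vertices. Since $n\ge5$, two vertices of this arc are adjacent only if they are within distance $k$ along it. The two extreme vertices of the biclique are adjacent or have a common neighbor in it, so it has at most $2k+1$ vertices. A star attains this number, and $b=(2k+1)/m$.

Put $t=\tau/(m(1+\varepsilon))$. Following the expanding coordinate around the ring gives
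$$\rho(\Phi)\ge\Phi_{11}\ge\big(\varepsilon\,e^{(k-1)t}\sinh t\big)^ne^{dt}.\tag{13}$$
At $\tau=n(L+1)$, the right side tends to $(e/2)^n>1$. Together with Theorem 6(a), this proves
$$\frac{m}{2k+1}\,L-O(1)\le T_\pi\le n(L+1).$$
By contrast, (10) is asymptotically smaller than $L$.

For $d=0$, the two leading constants differ by a factor of at most three. For the largest $d$, the lower one is $2nk/(2k+1)-1$, and their ratio tends to one as $n,k\to\infty$. Thus $L/b$ in Theorem 6(a) cannot be multiplied by a universal constant greater than one, even for positive systems with a fixed order.

### B. Results

Take $k=1$, $d=0$, $m=n=20$ and $\eta=1/2$. The bicliques are the 20 edges and the 20 paths on three vertices, so
$$\Lambda(\tau)=20\,\varepsilon\,e^{\tau/20}(e^{\tau/20}-1)^2 .$$
Table I evaluates both certificates on the same data, $M_j=1/20$ and $K_{ik}=\varepsilon/100$ on the edges. Certified periods are rounded down, and unstable periods are rounded up.

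**Table I.** Periods for the 20-mode ring.

| $\varepsilon$ | Certified by (3) | Certified by Theorem 3 | Unstable by (13) |
|---|---|---|---|
| $10^{-6}$ | 10.9 | 18.4 | 290.2 |
| $10^{-9}$ | 16.7 | 58.4 | 428.4 |
| $10^{-12}$ | 22.7 | 103.8 | 566.5 |

As $\varepsilon\to0$, the three columns grow like $10L/11$, $20L/3$ and $20L$. The limiting ratios are approached slowly because of the $m$-dependent constants.

## V. Conclusion and Future Work

The bicliques of the weighted commutator graph determine the worst-case relative splitting error, up to a factor depending on $m$, while the bound is small. For nearly commuting modes, this replaces the total norm in the period certificate by the weight of a heaviest biclique. The gain is of order $m$ on bounded-degree graphs with equal weights. On complete graphs with equal weights and small decay rate, only a bounded gain is possible.

Two questions remain open. The first is the optimal dependence on $m$ in Theorems 3 and 4. The second is the exact constant in $T_\pi$ for a general graph and a prescribed order; stars show that $b$ alone does not determine it.
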